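\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{assumption}[1]{\begin{quote}\textbf{(#1) }\ignorespaces}{\end{quote}}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\U}{\mathfrak U}
\newcommand{\T}{\mathsf T}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\setlist[enumerate]{label=\textup{(\roman*)}}

\title{Minimal coordinates for hierarchical Archimedean copulas:\\
a topological obstruction, rigidity summaries and minimax bounds}
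\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A homogeneous hierarchical Archimedean copula in dimension $d\ge3$ has at most $d-1$ parameters. Marconi has shown that its $\binom d2$ Kendall coefficients are global coordinates on the reduced model. We determine how far this number can be lowered in the Clayton, Frank, Ali-Mikhail-Haq, Gumbel and Joe families.

Among all real summaries that are continuous under uniform convergence, exactly $2d-3$ are needed to identify the copula, and exactly $2d-4$ to identify its reduced hierarchy. Near a copula with $K$ internal vertices, the copula requires exactly $2d-2-K$. The lower bounds are topological and cover nonlinear and non-pairwise summaries. The number $2d-3$ is attained by applying the Laplacian of the Kendall matrix to two generic vectors.

We then study estimation from $m$ statistics, for bounded node heights. The statistics are recorded with an arbitrarily small Gaussian error on the root-$n$ scale, and $n$ tends to infinity before $d$. For the best $m$ linear functions of the empirical Kendall matrix, the minimax squared cophenetic error is of order $d^{2+\Theta(d/m)}/n$ when $m\ge3d$. Hence the order $d^2/n$ of the projection estimator can be retained if and only if $m$ is at least of order $d\log d$. In the Clayton, Frank and Ali-Mikhail-Haq families, this threshold holds among all asymptotically linear statistics of the sample.
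\end{abstract}

\noindent\textbf{Highlights}
\begin{itemize}[itemsep=0pt]
\item Exactly $2d-3$ continuous summaries identify the reduced model.
\item Each contracted edge removes one parameter and costs one more local coordinate.
\item Two products with the Kendall Laplacian give minimal global coordinates.
\item Keeping the order of the projection error takes order $d\log d$ linear Kendall summaries.
\end{itemize}

\section{Introduction}

Hierarchical Archimedean copulas (HACs) describe dependence by a rooted tree with an Archimedean generator at each internal vertex \cite{HofertMaechler,McNeil}. When all generators belong to one family, the bivariate margins determine the tree and its parameters \cite{Okhrin}. Many procedures therefore reduce the sample to its matrix of Kendall coefficients before fitting the model; see \cite{Gorecki} and the references there.

Marconi \cite{Marconi} has given this reduction a geometric form. He identifies the reduced model with the fan of ultrametrics on $d$ leaves and proves that the $\binom d2$ values of an informative pairwise functional are global coordinates on it. Projection onto the fan then yields a root-$n$ consistent estimator that needs no preselected tree. The fan, however, has dimension only $d-1$. No entry of the matrix can simply be discarded, because two models may differ in that entry alone. It is nevertheless natural to ask whether other summaries could do the same work in smaller number. The question arises whenever a model is fitted through a prescribed list of statistics, as in moment-based and simulation-based inference.

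The closest earlier result on the upper bound is due to Bernstein and Krone \cite{BernsteinKrone}. They show that the Minkowski sum of the ultrametric fan with itself is the tropicalization of the planar Cayley--Menger variety, which has dimension $2d-3$. By the standard sampling argument for unions of subspaces \cite{LuDo}, $2d-3$ generic linear functionals therefore separate ultrametrics. This dimension count gives no obstruction for nonlinear summaries, for which invariance of domain yields only the lower bound $d-1$.

Stronger obstructions to embedding go back to van Kampen and Flores; see \cite[Chapter 5]{Matousek}. They have been worked out for products of graphs by Skopenkov \cite{Skopenkov}, and for thick geometric lattices by Tancer and Vorwerk \cite{TancerVorwerk}. The lattice underlying the ultrametric fan is the partition lattice \cite{ArdilaKlivans}, which is not thick for $d\ge4$. We are not aware of an earlier determination of the topological embedding dimension of this fan.

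We prove that $2d-3$ is optimal among all continuous summaries. The fan contains the product of a line with $d-2$ tripods, and the classical antipodal argument applies to this product. Any $2d-4$ continuous summaries consequently agree on two distinct copulas whose trees have no non-root cluster in common. The same construction gives the exact number $2d-4$ for the hierarchy alone. Near a copula with $K$ internal vertices it gives $2d-2-K$. Thus the fewer parameters a copula has, the more coordinates its neighbourhood requires.

We also give minimal coordinates with a simple form. For almost all $x,y\in\R^d$, the copula is determined by the sums
\[
\sum_{j\ne i}\tau_{ij}(x_i-x_j),\qquad \sum_{j\ne i}\tau_{ij}(y_i-y_j),\qquad i=1,\dots,d,
\]
three of which are redundant. These are the resultant forces of a planar framework whose stresses are the Kendall coefficients. The proof combines Haar bases of trees with the method used by Lov\'asz and Yemini \cite{LovaszYemini} for planar rigidity. Recovery of other structured matrices from matrix--vector products is studied in \cite{HalikiasTownsend}.

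Accurate estimation requires more summaries than identification. At an exchangeable copula, the squared cophenetic error of the projection estimator has order $d^2/n$. For bounded heights, we show that order $d\log d$ linear functions of the Kendall matrix suffice to retain this order, and that fewer do not. In the Clayton, Frank and Ali-Mikhail-Haq (AMH) families, the lower bound extends to every asymptotically linear statistic, even with known margins. The lower bounds let $n\to\infty$ at fixed $d$, with constants independent of $d$. They assume an arbitrarily small recording error on the root-$n$ scale, which prevents information from being hidden in remote digits.

The statistical arguments borrow two devices from compressed sensing: random projection of a union of subspaces \cite{BlumensathDavies}, and the capacity bound for a Gaussian channel \cite{PriceWoodruff}. The ingredient specific to HACs is that the scores for joining different pairs of leaves are orthogonal once the frailty is revealed. A statistic with $m$ components must therefore divide information of order $m$ among $\binom d2$ directions.

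Section~\ref{sec:fan} fixes notation. Section~\ref{sec:topology} proves the topological obstruction, and Section~\ref{sec:rigidity} constructs coordinates that match it. Section~\ref{sec:estimation} introduces the estimation problem and proves the upper bound. Section~\ref{sec:lower} derives a lower bound under a local Gaussian condition. Section~\ref{sec:verification} verifies that condition and states the resulting rates.

\section{The ultrametric fan and its summaries}\label{sec:fan}

We use the notation of \cite{Marconi}. Unless stated otherwise, $d\ge3$. Put $[d]:=\{1,\dots,d\}$ and $N:=\binom d2$, and index the coordinates of $\R^N$ by unordered pairs. For $A\subset[d]$, let $b_A\in\R^N$ be the indicator of the pairs contained in $A$. Thus $b_A=0$ for a singleton, and $\one:=b_{[d]}$ is the vector of ones.

A hierarchy $\sigma$ is given by a laminar family $\mathscr A(\sigma)$ of subsets of $[d]$, each of size at least two, that contains $[d]$. These sets, called clusters, correspond to the internal vertices of a rooted tree. Their number is $K(\sigma)\le d-1$, with equality for the $(2d-3)!!$ binary hierarchies. We write $V_\sigma:=\Span\{b_A:A\in\mathscr A(\sigma)\}$.

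The ultrametric fan $\U_d$ consists of the vectors $H\in\R^N$ such that, for all distinct $i,j,k$, the two largest of $H_{ij},H_{ik},H_{jk}$ coincide. By \cite[Theorem 1]{Marconi}, these are exactly the vectors
\begin{equation}\label{eq:representation}
H=r\one-\sum_{A\in\mathscr A(\sigma)\setminus\{[d]\}}\eta_Ab_A,\qquad r\in\R,\quad \eta_A>0,
\end{equation}
and the representation is unique. We call $\sigma=\sigma(H)$ the reduced hierarchy of $H$. Every point of $\U_d$ close enough to $H$ has all the clusters of $\sigma(H)$. Every $H\in\U_d$ lies in $V_\sigma$ for some binary $\sigma$. Since each $V_\sigma$ contains $\one$,
\begin{equation}\label{eq:dimension}
\dim(V_\sigma+V_{\sigma'})\le K(\sigma)+K(\sigma')-1\le 2d-3 .
\end{equation}

Fix one of the Clayton, Frank, AMH, Gumbel and Joe families, with generators $\psi_\theta$ and bivariate copulas $C^{(2)}_\theta$. Set $q(h):=\tau^\star/(1+e^h)$, where $\tau^\star=1/3$ for AMH and $\tau^\star=1$ otherwise. Let $\theta(h)$ be the parameter with Kendall's tau $q(h)$; it is a smooth decreasing function of $h$. For $H\in\U_d$, let $C_H$ be the HAC with hierarchy $\sigma(H)$ whose $(i,j)$-margin has parameter $\theta(H_{ij})$. By \cite[Theorem 2, Propositions 4 and 5]{Marconi}, $H\mapsto C_H$ is a homeomorphism of $\U_d$ onto the reduced HAC class with the uniform norm. The cophenetic distance between $C_H$ and $C_{H'}$ is $\|H-H'\|_2$.

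The Kendall vector of $C_H$ is $\T(H):=(q(H_{ij}))_{i<j}$. Because $-q$ is strictly increasing,
\begin{equation}\label{eq:kendall-ultrametric}
-\T(H)\in\U_d,\qquad \sigma(-\T(H))=\sigma(H).
\end{equation}

\begin{definition}
A \emph{summary of size $m$} is a continuous map $S:\U_d\to\R^m$. Equivalently, it is a list of $m$ real functionals of $C_H$ that are continuous under uniform convergence.
\end{definition}

Examples include rank correlations, values of the copula, expectations of continuous functions on $[0,1]^d$, and continuous functions of finitely many of these.

\section{A topological obstruction to identification}\label{sec:topology}

We use the Borsuk--Ulam theorem \cite{Matousek} in the following form. If $m<k$, every continuous odd map from a sphere $\{\Delta\in\R^k:\|\Delta\|_\infty=\varrho\}$ to $\R^m$ has a zero.

Leaves $1$ and $2$, together with the direction above their common ancestor, span a tripod. The next lemma attaches each remaining leaf to this tripod, in such a way that antipodal parameters never use the same leg.

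\begin{lemma}\label{lem:antipodal}
Let $d\ge2$, and let $\mathcal E$ be the set of the $2d-3$ pairs that meet $\{1,2\}$. There is a continuous map $\Gamma_d:\R^{\mathcal E}\to\U_d$ such that, for every $\Delta$,
\begin{enumerate}
\item $\Gamma_d(\Delta)_e-\Gamma_d(-\Delta)_e=\Delta_e$ for all $e\in\mathcal E$;
\item $\|\Gamma_d(\Delta)\|_\infty\le3\|\Delta\|_\infty$;
\item $[d]$ is the only cluster common to $\Gamma_d(\Delta)$ and $\Gamma_d(-\Delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k\ge3$, let $\mu_k$ be the median of $\Delta_{1k},\Delta_{2k},\Delta_{12}$, and set
\[
t_k^1:=(\mu_k-\Delta_{1k})_+,\qquad t_k^2:=(\mu_k-\Delta_{2k})_+,\qquad t_k^3:=(\mu_k-\Delta_{12})_+ .
\]
These are continuous functions of $\Delta$, and for each $k$ at most one of them is positive. For $s\ge0$ define
\[
A_1(s):=\{1\}\cup\{k:t^1_k>s\},\quad A_2(s):=\{2\}\cup\{k:t^2_k>s\},\quad A_3(s):=[d]\setminus\{k:t_k^3>s\},
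\]
and put
\[
\Gamma_d(\Delta):=\frac{\Delta_{12}}2\,\one+\int_0^\infty\bigl(\one-b_{A_1(s)}-b_{A_2(s)}-b_{A_3(s)}\bigr)\,ds .
\]
The integrand is a step function with entries in $\{-1,0,1\}$, and it vanishes for $s\ge2\|\Delta\|_\infty$. This gives (ii), and continuity follows by dominated convergence.

Each $A_a(s)$ is monotone in $s$. For all $s,s',s''$, the sets $A_1(s)$ and $A_2(s')$ are disjoint subsets of $A_3(s'')$. The whole family is therefore laminar. Hence $\Gamma_d(\Delta)$ has the form \eqref{eq:representation}, with its non-root clusters among the sets $A_a(s)$.

For $a\in\{1,2\}$ and $k\ge3$,
\[
\Gamma_d(\Delta)_{12}=\Delta_{12}/2,\qquad \Gamma_d(\Delta)_{ak}=\Delta_{12}/2-t_k^a+t_k^3 .
\]
The median is odd and $u_+-(-u)_+=u$. Thus
\[
\Gamma_d(\Delta)_{ak}-\Gamma_d(-\Delta)_{ak}=\Delta_{12}-(\mu_k-\Delta_{ak})+(\mu_k-\Delta_{12})=\Delta_{ak},
\]
which proves (i).

Finally, suppose that $A\ne[d]$ is a common cluster. The intersection $A\cap\{1,2\}$ determines the index $a$ for which $A$ has the form $A_a(s)$, so this index is the same for $\Delta$ and $-\Delta$. Choose $k\in A\setminus\{a\}$ if $a\in\{1,2\}$, and $k\notin A$ if $a=3$. Then $t_k^a(\Delta)$ and $t_k^a(-\Delta)$ are both positive. They are the positive and negative parts of one number, which is a contradiction.
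\end{proof}

\begin{theorem}\label{thm:collision}
Let $S$ be a summary of size $m$, and let $h\in\R$ and $\varrho>0$.
\begin{enumerate}
\item If $m\le2d-4$, there are $H,H'\in\U_d$ with no common non-root cluster such that
\[
S(H)=S(H'),\qquad \|H-H'\|_\infty\ge\varrho,\qquad \|H-h\one\|_\infty,\ \|H'-h\one\|_\infty\le3\varrho .
\]
\item If $m\le2d-5$, one may require in addition that $\sigma(H)\ne\sigma(H')$.
\item If $H_0\in\U_d$ and $m<2d-2-K(\sigma(H_0))$, then $S$ is injective on no neighbourhood of $H_0$ in $\U_d$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i). The map
\[
\Delta\longmapsto S\bigl(h\one+\Gamma_d(\Delta)\bigr)-S\bigl(h\one+\Gamma_d(-\Delta)\bigr)
\]
is continuous and odd on $\R^{2d-3}$. It therefore has a zero with $\|\Delta\|_\infty=\varrho$. By Lemma~\ref{lem:antipodal}, the points $H:=h\one+\Gamma_d(\Delta)$ and $H':=h\one+\Gamma_d(-\Delta)$ have the stated properties.

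(ii). Apply the same argument in the subspace $\{\Delta_{12}=0\}$, of dimension $2d-4$. If the two hierarchies were equal, each would have $[d]$ as its only cluster, and $H-H'$ would be a multiple of $\one$. This is impossible, since $H\ne H'$ and $H_{12}=H'_{12}$.

(iii). Let $K:=K(\sigma(H_0))$. For each internal vertex $v$ of $\sigma(H_0)$, let $A_{v,1},\dots,A_{v,d_v}$ be the leaf sets of its children. Given $G=(G^v)_v\in\prod_v\U_{d_v}$, define
\[
\Xi(G)_{ij}:=H_{0,ij}+G^v_{aa'}\qquad\text{for } i\in A_{v,a},\ j\in A_{v,a'},\ a\ne a'.
\]
Suppose that every $\|G^v\|_\infty$ is less than half of every increment $\eta_A$ of $H_0$. We claim that $\Xi(G)\in\U_d$. Take three leaves with lowest common ancestor $v$. If they lie below three different children, the three-point condition is inherited from $G^v$. Otherwise two of them, $i$ and $j$, lie below one child and the third, $k$, below another. In that case $\Xi(G)_{ik}=\Xi(G)_{jk}>\Xi(G)_{ij}$, and the claim follows.

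Counting edges gives $\sum_vd_v=d+K-1$, so that
\begin{equation}\label{eq:count}
\sum_v(2d_v-3)=2d-2-K .
\end{equation}
For $\Delta=(\Delta^v)_v\in\prod_v\R^{2d_v-3}$, put $H(\Delta):=\Xi\bigl((\Gamma_{d_v}(\Delta^v))_v\bigr)$. On every sufficiently small sphere, the odd map $\Delta\mapsto S(H(\Delta))-S(H(-\Delta))$ has a zero. By Lemma~\ref{lem:antipodal}, the points $H(\pm\Delta)$ are distinct and lie within $3\|\Delta\|_\infty$ of $H_0$.
\end{proof}

\section{Rigidity summaries as coordinates}\label{sec:rigidity}

For $W\in\R^N$, define the Laplacian $\Lambda_W$ by
\[
(\Lambda_Wx)_i:=\sum_{j\ne i}W_{ij}(x_i-x_j),\qquad x\in\R^d .
\]
It is symmetric and annihilates constants, so we may regard it as an operator on $\R^d_0:=\{x:\sum_ix_i=0\}$. The map $W\mapsto\Lambda_W$ is linear and injective.

We need the following theorem of Lov\'asz \cite{Lovasz}; a complete proof is in \cite[Sections 5--7]{RazWigderson}. Let $(F_v)_{v\in I}$ be finitely many non-zero subspaces of a Euclidean space. For almost every vector $z$,
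\begin{equation}\label{eq:lovasz}
\dim\sum_{v\in I}(F_v\cap z^\perp)=\min_{\mathscr P}\sum_{Q\in\mathscr P}\Bigl(\dim\sum_{v\in Q}F_v-1\Bigr),
\end{equation}
where $\mathscr P$ ranges over the partitions of $I$.

\begin{theorem}\label{thm:rigidity}
Let $d\ge2$. For $x,y\in\R^d$, let $M_{x,y}W\in\R^{2d-3}$ consist of the first $d-1$ entries of $\Lambda_Wx$ and the first $d-2$ entries of $\Lambda_Wy$. For almost every $(x,y)$, the linear map $M_{x,y}$ is injective on $\U_d$. Consequently, $M_{x,y}\T$ is an injective summary of size $2d-3$.
\end{theorem}

\begin{proof}
The entries of each of $\Lambda_Wx$ and $\Lambda_Wy$ sum to zero, and $\langle\Lambda_Wx,y\rangle=\langle\Lambda_Wy,x\rangle$. If $x_{d-1}\ne x_d$, these three relations determine the omitted entries. It therefore suffices to fix binary hierarchies $\sigma,\sigma'$ and to show that $W\mapsto(\Lambda_Wx,\Lambda_Wy)$ is injective on $V_\sigma+V_{\sigma'}$ for almost every $(x,y)\in\R^d_0\times\R^d_0$.

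For an internal vertex $v$ of $\sigma$ whose children have leaf sets $A'$ and $A''$, let $e_v$ be the unit vector proportional to $1_{A'}/|A'|-1_{A''}/|A''|$. These vectors form the Haar basis of the tree (compare \cite{GormanLladser}), which is an orthonormal basis of $\R_0^d$. For a cluster $A$, the operator $\Lambda_{b_A}/|A|$ is the orthogonal projection onto the vectors with support in $A$ and sum zero. It equals the sum of $e_ve_v^\top$ over the $|A|-1$ internal vertices of the subtree on $A$. The same holds for $\sigma'$. Hence, if $I$ is the disjoint union of the two sets of internal vertices,
\[
\{\Lambda_W:W\in V_\sigma+V_{\sigma'}\}\subset\mathcal L:=\Span\{e_ve_v^\top:v\in I\}.
\]

For non-empty $Q\subset I$, put $\rho(Q):=\dim\Span\{e_v:v\in Q\}$. We claim that
\begin{equation}\label{eq:twobases}
\dim\Span\{e_ve_v^\top:v\in Q\}\le2\rho(Q)-1 .
\end{equation}
The set $Q$ contains at most $\rho(Q)$ elements from each basis, so only the case $|Q|=2\rho(Q)$ needs an argument. Its two halves are then orthonormal bases of the same subspace. The sums of $e_ve_v^\top$ over the two halves coincide, and this relation gives \eqref{eq:twobases}.

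Apply \eqref{eq:lovasz} in $\R^d_0\times\R^d_0$ with $F_v:=\R e_v\times\R e_v$ and $z:=(y,-x)$. For almost every $(x,y)$, the intersection $F_v\cap z^\perp$ is the line spanned by $(e_ve_v^\top x,\,e_ve_v^\top y)$. The left side of \eqref{eq:lovasz} is thus the rank of $L\mapsto(Lx,Ly)$ on $\mathcal L$. The right side equals $\sum_{Q\in\mathscr P}(2\rho(Q)-1)$ for some partition $\mathscr P$, and this is at least $\dim\mathcal L$ by \eqref{eq:twobases}. The map is therefore injective on $\mathcal L$. The last assertion follows from \eqref{eq:kendall-ultrametric}.
\end{proof}

\begin{corollary}\label{cor:counts}
The least size of a summary is
\begin{enumerate}
\item $2d-3$, if it must determine the copula;
\item $2d-4$, if it must determine the reduced hierarchy;
\item $2d-2-K(\sigma(H_0))$, if it must be injective near a given $H_0\in\U_d$;
\item $2K-1$, if it must be injective on the copulas with at most $K$ internal vertices, where $1\le K\le d-1$.
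\end{enumerate}
In each case the minimum is attained by linear functions of the Kendall vector.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:collision} gives the lower bounds in (i)--(iii), and Theorem~\ref{thm:rigidity} completes (i).

(ii). Take $M_{x,y}\T(H)$ modulo the line spanned by $M_{x,y}\one\ne0$. This determines $\T(H)$ up to a multiple of $\one$, and hence determines $\sigma(H)$.

(iii). For each internal vertex $v$ of $\sigma(H_0)$, choose one leaf below each of its $d_v$ children. A point $H$ near $H_0$ has all the clusters of $H_0$, so it is determined by its restrictions to these sets of leaves. Apply Theorem~\ref{thm:rigidity} to each restriction and use \eqref{eq:count}.

(iv). By \eqref{eq:dimension}, almost every linear map to $\R^{2K-1}$ is injective on all the relevant spaces $V_\sigma+V_{\sigma'}$. Conversely, extend $G\in\U_{K+1}$ to $[d]$ by giving every new pair the value $\max_{i<j}G_{ij}$. This attaches the new leaves to the root, and maps $\U_{K+1}$ continuously and injectively into the submodel. For $K\ge2$, part (i) with $K+1$ leaves gives the lower bound. The case $K=1$ is immediate.
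\end{proof}

\begin{remark}
The cost in (ii) comes from the multifurcations. Assign distinct unit vectors of $\R^2$ to the hierarchies, and multiply the vector of $\sigma(H)$ by the distance from $H$ to the non-binary part of $\U_d$. This is a summary of size two that determines $\sigma(H)$ whenever it is binary.
\end{remark}

\begin{remark}
Theorem~\ref{thm:rigidity} applies equally to Spearman's rho, whose profile is continuous and strictly decreasing \cite[Corollary 3]{Marconi}. The empirical Spearman matrix is $Z^\top Z/n$, where $Z$ is the $n\times d$ matrix of standardized ranks. Its $2d-3$ rigidity summaries can therefore be computed from the ranks in $O(nd)$ operations, without forming the matrix.
\end{remark}

\section{Statistical recovery from compressed summaries}\label{sec:estimation}

Consider an i.i.d.\ sample of size $n$ from $C_H$. Our upper bounds use only ranks, so they hold for arbitrary continuous margins. Fix $\beta>0$ and restrict $H$ to $\U_{d,\beta}:=\U_d\cap[-\beta,\beta]^N$.

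Let $\widehat S_n\in\R^m$ be a statistic. Remote digits of a single real number can encode the whole Kendall matrix without affecting its limit distribution, so some restriction on precision is needed. We fix $\gamma\in(0,1]$ and suppose that the recorded value is
\[
\widetilde S_n:=\widehat S_n+\gamma n^{-1/2}\xi,
\]
where $\xi\sim\mathcal N_m(0,I)$ is independent of the sample. None of the risk bounds below depends on $\gamma$. Define
\[
\mathcal R(\widehat S):=\liminf_{n\to\infty}\ \inf_{\Phi}\ \sup_{H\in\U_{d,\beta}}n\,\E_H\|\Phi(\widetilde S_n)-H\|_2^2,
\]
where $\Phi$ ranges over all Borel maps from $\R^m$ to $\R^N$.

\begin{proposition}\label{prop:inconsistent}
Let $S$ be a summary of size $m\le2d-4$, and suppose that $\sqrt n(\widehat S_n-S(H))$ is tight under every $H\in\U_{d,\beta}$. Then no sequence $\Phi_n(\widetilde S_n)$ is consistent on $\U_{d,\beta}$, and $\mathcal R(\widehat S)=\infty$.
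\end{proposition}

\begin{proof}
Take $H,H'$ from Theorem~\ref{thm:collision}(i), with $h=0$ and $\varrho=\beta/3$. Under both parameters, $\sqrt n(\widetilde S_n-S(H))$ is the sum of a tight sequence and an independent $\gamma\xi$. Its two densities are therefore bounded below on the unit ball by a positive constant independent of $n$. It follows that
\[
\Prob_H\bigl(\|\Phi(\widetilde S_n)-H\|_2\ge\varrho/2\bigr)+\Prob_{H'}\bigl(\|\Phi(\widetilde S_n)-H'\|_2\ge\varrho/2\bigr)
\]
is bounded away from zero, uniformly in $n$ and $\Phi$.
\end{proof}

Write $\widehat\T_n\in\R^N$ for the vector of empirical Kendall coefficients.

\begin{theorem}\label{thm:upper}
Let $2d-3\le m\le N$ and $p:=m-2d+4$. There are an $m\times N$ matrix $B$ and an estimator $\widehat H_n\in\U_{d,\beta}$, depending only on the recorded value of $B\widehat\T_n$, such that for all $n\ge2$,
\[
\sup_{H\in\U_{d,\beta}}n\,\E_H\|\widehat H_n-H\|_2^2\le\frac{44N}{\kappa^2}\Bigl(\frac{em}p\Bigr)^2(2d)^{4d/p},\qquad \kappa:=\min_{|h|\le\beta}|q'(h)| .
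\]
\end{theorem}

\begin{proof}
Draw $B$ with independent $\mathcal N(0,1/m)$ entries. On a fixed subspace of dimension $2d-3$, its least singular value is at most $\delta$ with probability at most $(em\delta/p)^p$. This is the bound of Chen and Dongarra \cite{ChenDongarra}, in the form of \cite[Proposition A.3]{HMT}. Choose
\[
\delta:=\frac p{em}(2d)^{-2d/p}.
\]
There are at most $(2d)^{2d-2}$ pairs of binary hierarchies. By \eqref{eq:dimension} and a union bound, with probability at least $1-(2d)^{-2}$,
\begin{equation}\label{eq:lower-isometry}
\|B(G-G')\|_2\ge\delta\|G-G'\|_2\qquad\text{for all }G,G'\in\U_d .
\end{equation}
For $s\in\{-1,1\}^d$, put $s^{(2)}:=(s_is_j)_{i<j}$. The Chernoff bound gives $\Prob(\chi^2_m>5m)\le(5e^{-4})^{m/2}\le3^{-m}$. Since $m\ge d$, with probability at least $1-(2/3)^d$,
\begin{equation}\label{eq:signs}
\|Bs^{(2)}\|_2^2\le5N\qquad\text{for all }s\in\{-1,1\}^d .
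\end{equation}
Fix a matrix satisfying both \eqref{eq:lower-isometry} and \eqref{eq:signs}.

The vector $\widehat\T_n$ is an unbiased U-statistic of order two, and its kernel almost surely takes values of the form $s^{(2)}$. The variance of a U-statistic of order two is at most $2/n$ times that of its kernel \cite{Hoeffding48}. With $\widehat S_n=B\widehat\T_n$, \eqref{eq:signs} therefore gives
\[
\E_H\|\widetilde S_n-B\T(H)\|_2^2\le(10N+\gamma^2m)/n\le11N/n .
\]
Let $\widehat H_n$ be a measurable minimizer of $G\mapsto\|\widetilde S_n-B\T(G)\|_2$ over the compact set $\U_{d,\beta}$. By \eqref{eq:kendall-ultrametric} and \eqref{eq:lower-isometry},
\[
\kappa\delta\|\widehat H_n-H\|_2\le\|B\T(\widehat H_n)-B\T(H)\|_2\le2\|\widetilde S_n-B\T(H)\|_2 .
\]
Squaring and taking expectations completes the proof.
\end{proof}

In particular, $2d-3$ statistics permit root-$n$ estimation on $\U_{d,\beta}$. By \cite[Theorem 6]{Marconi}, they also permit consistent recovery of the reduced hierarchy: one contracts the increments of $\widehat H_n$ below any threshold $\varepsilon_n\downarrow0$ with $\sqrt n\,\varepsilon_n\to\infty$.

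\section{A minimax bound at the exchangeable copula}\label{sec:lower}

We perturb the exchangeable copula $C_0$, corresponding to $H=0$, by joining the leaves in pairs. Let $k:=\lfloor d/2\rfloor$ and $l:=\lceil k/2\rceil$. For a permutation $\pi$ of $[k]$, set
\[
w_\pi:=\sum_{i=1}^kb_{\{i,\,k+\pi(i)\}} .
\]
Then $-\eta w_\pi\in\U_d$ for every $\eta\ge0$. Below, $\preceq$ denotes the order of positive semidefinite matrices.

\begin{assumption}{G}
There are vectors $\mu_n\in\R^m$, an $m\times N$ matrix $D$, a covariance matrix $\Sigma$ and a constant $J>0$ such that $DD^\top\preceq J\Sigma$ and, for every $\pi$ and $t>0$,
\[
\sqrt n(\widehat S_n-\mu_n)\Rightarrow\mathcal N_m(tDw_\pi,\Sigma)\qquad\text{under }H=-tn^{-1/2}w_\pi .
\]
\end{assumption}

\begin{theorem}\label{thm:lower}
If $d\ge14$ and Assumption \textup{(G)} holds, then
\[
\mathcal R(\widehat S)\ge\frac{k(k-1)}{8J}\Bigl((l!)^{1/(2m)}-1\Bigr).
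\]
\end{theorem}

\begin{proof}
Define $t>0$ by $1+t^2J/(k-1)=(l!)^{1/(2m)}$, and put $\Omega:=\Sigma+\gamma^2I$. After convolution with a Gaussian density, weak convergence implies pointwise convergence of densities. By Scheff\'e's lemma, the law of $\sqrt n(\widetilde S_n-\mu_n)$ under $-tn^{-1/2}w_\pi$ converges in total variation to $\mathcal N_m(tDw_\pi,\Omega)$.

Let $\pi$ be uniform and, given $\pi$, let $Y$ have this limit law. For any array $(a_{ij})$, the variance of $\sum_ia_{i\pi(i)}$ is $1/(k-1)$ times the squared norm of the doubly centred array \cite{Hoeffding51}. Hence $\Cov(w_\pi)\preceq I/(k-1)$, and
\[
\Cov(Y)\preceq\Omega+\frac{t^2}{k-1}DD^\top\preceq\Bigl(1+\frac{t^2J}{k-1}\Bigr)\Omega .
\]
The Gaussian law maximizes entropy for a given covariance. The mutual information therefore satisfies
\[
\mathrm I(\pi;Y)\le\frac m2\log\Bigl(1+\frac{t^2J}{k-1}\Bigr)=\frac14\log l! .
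\]

For $y\in\R^N$, consider the permutations with $\|y-w_\pi\|_2^2<k/4$. Any two of them satisfy $\|w_\pi-w_{\pi'}\|_2^2<k$. This squared distance is twice the number of positions at which they differ, so they agree in at least $l$ positions. There are consequently at most $\binom kl(k-l)!=k!/l!$ such permutations, and a guess independent of $\pi$ succeeds with probability at most $1/l!$. Fano's inequality gives, for every Borel map $y(\cdot)$,
\[
\Prob\bigl(\|y(Y)-w_\pi\|_2^2<k/4\bigr)\le\frac{\mathrm I(\pi;Y)+\log2}{\log l!}\le\frac12,
\]
where we used $l\ge4$.

By convergence in total variation, the same bound holds for $\widetilde S_n$ up to a term that vanishes uniformly in $y(\cdot)$. For large $n$, all the points $-tn^{-1/2}w_\pi$ belong to $\U_{d,\beta}$. Taking $y=-\sqrt n\,\Phi/t$ yields $\mathcal R(\widehat S)\ge t^2k/8$, as claimed.
\end{proof}

\section{Verification for Kendall and asymptotically linear statistics}\label{sec:verification}

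It remains to verify Assumption (G) with $J$ independent of $d$, of $m$ and of the statistic. Put $\theta_0:=\theta(0)$ and $\psi:=\psi_{\theta_0}$. A vector with law $C_0$ can be written as $U_i=\psi(E_i/V)$. Here the $E_i$ are independent standard exponential variables, and $V$ is an independent frailty with Laplace transform $\psi$. In the five families, $V$ is respectively gamma, logarithmic, geometric, positive stable and Sibuya distributed \cite{HofertMaechler}. In particular, it is unbounded.

Call a square-integrable $f(V,U_1,U_2)$ \emph{degenerate} if $\E[f\mid V,U_1]=\E[f\mid V,U_2]=0$. The $U_i$ are i.i.d.\ given $V$. For degenerate $f$, the variables $f_{ij}:=f(V,U_i,U_j)$, $i<j$, are therefore mutually orthogonal. They are also orthogonal to every square-integrable function of $V$ and a single $U_r$.

\subsection{Linear functions of the Kendall vector}

\begin{proposition}\label{prop:kendall}
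In each of the five families there are constants $J,c>0$, depending only on the family, with the following property. For every $m\times N$ matrix $B$, the statistic $B\widehat\T_n$ satisfies Assumption \textup{(G)} with this $J$, and $\mathcal R(B\widehat\T)\ge cd^2$.
\end{proposition}

\begin{proof}
Let $\phi(u,u'):=4C^{(2)}_{\theta_0}(u,u')-2u-2u'+1$ and $\Sigma_\tau:=4\Cov\bigl((\phi(U_i,U_j))_{i<j}\bigr)$. For fixed $G\in\U_d$, under $H=n^{-1/2}G$,
\begin{equation}\label{eq:kendall-clt}
\sqrt n\bigl(\widehat\T_n-\T(0)\bigr)\Rightarrow\mathcal N_N\bigl(q'(0)G,\Sigma_\tau\bigr).
\end{equation}
Indeed, the remainder in Hoeffding's projection has variance $O(n^{-2})$, uniformly in the distribution. The projected kernels are bounded and converge uniformly to $\phi$, while $C_H\to C_0$. The Lindeberg--Feller theorem gives \eqref{eq:kendall-clt}.

Conditionally on $V$, take the Hoeffding decomposition
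\[
\phi(U_1,U_2)=\phi_0(V)+\phi_1(V,U_1)+\phi_1(V,U_2)+\phi_2(V,U_1,U_2),
\]
where $\phi_0(V)=\E[\phi\mid V]$ and $\phi_2$ is degenerate. Put $c_1:=4\E\phi_2^2$. By orthogonality, $\Sigma_\tau\succeq c_1I$.

We have $c_1>0$. The conditional law of $U_1$ has a positive density, so otherwise $C^{(2)}_{\theta_0}$ would be almost everywhere a sum of two univariate functions. By continuity it would give mass zero to every rectangle, which is impossible. Assumption (G) now holds with $D=-q'(0)B$, $\Sigma=B\Sigma_\tau B^\top$ and $J=q'(0)^2/c_1$.

Next, $\phi_0(v)\to\phi(1,1)=1$ as $v\to\infty$, whereas $\E\phi_0(V)=q(0)<1$. Since $V$ is unbounded, $c_2:=4\Var\phi_0(V)>0$. Conditioning on $V$ gives $\one^\top\Sigma_\tau\one\ge c_2N^2$. By exchangeability, $\one$ is an eigenvector of $\Sigma_\tau$, and hence
\begin{equation}\label{eq:common}
\Sigma_\tau\succeq c_2\one\one^\top .
\end{equation}
Compare $H=0$ with $H=n^{-1/2}\one$. The rescaled recorded statistics converge in total variation to $\mathcal N_m(0,\Omega)$ and $\mathcal N_m(a,\Omega)$, where $\Omega=\Sigma+\gamma^2I$ and $a=q'(0)B\one$. By \eqref{eq:common}, $a^\top\Omega^{-1}a\le q'(0)^2/c_2$. The total variation distance between the limits is thus bounded away from one by a constant depending only on the family. The squared distance between the two parameters is $N/n$, so the two-point bound gives $\mathcal R(B\widehat\T)\ge cd^2$.
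\end{proof}

\begin{remark}\label{rem:projection}
At $H=0$, the root-$n$ limit of the projection estimator of \cite[Theorem 7]{Marconi} is the point $P\in\U_d$ nearest to $Y\sim\mathcal N_N(0,q'(0)^{-2}\Sigma_\tau)$. We have $\|P\|_2\le2\|Y\|_2$. Since $\U_d$ is invariant under translation along $\one$, also $\langle P,\one\rangle=\langle Y,\one\rangle$. By \eqref{eq:common}, $\E\|P\|_2^2$ has exact order $d^2$.
\end{remark}

\subsection{Asymptotically linear statistics}

\begin{assumption}{L}
There are vectors $\mu_n\in\R^m$ and a centred function $s\in L^2(C_0;\R^m)$ such that, for a sample $U^{(1)},\dots,U^{(n)}$ from $C_0$,
\[
\sqrt n(\widehat S_n-\mu_n)=n^{-1/2}\sum_{a=1}^ns(U^{(a)})+o_{\Prob}(1).
\]
\end{assumption}

This covers sample means and U-statistics with square-integrable kernels, together with smooth functions of them. The function $s$ may depend on all $d$ coordinates. To pass from (L) to (G) we need differentiability in quadratic mean, a condition also used for HACs in \cite{Perreault}. We prove it for the model in which the frailty is observed.

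\begin{proposition}\label{prop:linear}
In the Clayton, Frank and AMH families, Assumption \textup{(L)} implies Assumption \textup{(G)}, with $J$ depending only on the family.
\end{proposition}

\begin{proof}
Let $H=-\eta w_\pi$ and $\theta=\theta(-\eta)\ge\theta_0$. In the frailty representation of $C_H$ \cite{McNeil}, the root frailty $V$ has the same law as under $C_0$. Given $V=v$, the $k$ matched pairs and the remaining leaf, if there is one, are independent. Each pair has distribution function
\begin{equation}\label{eq:pair}
(u,u')\longmapsto\exp\bigl\{-v\,\psi^{-1}\bigl(C^{(2)}_\theta(u,u')\bigr)\bigr\}.
\end{equation}
Let $L_\theta(v,u,u')$ be its density relative to the case $\theta=\theta_0$. Appendix~\ref{app:likelihood} shows that $L_\theta$ is continuously differentiable in $\theta$ and that, for some $\varepsilon>0$,
\begin{equation}\label{eq:envelope}
\E\sup_{\theta_0\le\theta\le\theta_0+\varepsilon}|\partial_\theta L_\theta(V,U_1,U_2)|^2<\infty .
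\end{equation}
All expectations in this proof are taken at $\eta=0$.

Put $g:=\partial_\eta L_{\theta(-\eta)}|_{\eta=0}$, a function that does not depend on $d$. By \eqref{eq:envelope}, the inequality $|\sqrt L-1|\le|L-1|$ and dominated convergence,
\begin{equation}\label{eq:L2}
(L_\theta-1)/\eta\to g,\qquad(\sqrt{L_\theta}-1)/\eta\to g/2\qquad\text{in }L^2\text{ as }\eta\downarrow0 .
\end{equation}
The margins of \eqref{eq:pair} do not depend on $\theta$. Thus $\E[L_\theta\mid V,U_i]=1$ for $i=1,2$, and $g$ is degenerate.

For $a=1,\dots,k$, let $R_a$ and $g_a$ be the values of $\sqrt{L_\theta}$ and $g$ at the $a$th matched pair. Put $\Pi_a:=R_1\cdots R_a$ and $\Pi_0:=1$. Then $\Pi_k^2$ is the likelihood ratio of $(V,U)$, and
\[
\frac{\Pi_k-1}\eta-\frac12\sum_{a=1}^kg_a=\sum_{a=1}^k\Bigl\{\Bigl(\frac{R_a-1}\eta-\frac{g_a}2\Bigr)\Pi_{a-1}+\frac{g_a}2(\Pi_{a-1}-1)\Bigr\}.
\]
The first term in braces tends to zero in $L^2$, by \eqref{eq:L2}, conditional independence and $\E[\Pi_{a-1}^2\mid V]=1$. The second has squared norm
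\[
\tfrac14\,\E\Bigl[\E[g^2\mid V]\,\bigl(2-2\,\E[R_1\mid V]^{a-1}\bigr)\Bigr].
\]
The last factor lies in $[0,2]$ and tends to zero in probability, so this term also vanishes. The path is therefore differentiable in quadratic mean, with score $\sum_{i<j}w_{\pi,ij}\,g_{ij}$.

Local asymptotic normality and Le Cam's third lemma \cite[Lemma 25.14 and Example 6.7]{vdV} now give the convergence in (G). Here $\Sigma=\Cov(s(U))$, and the column of $D$ indexed by $ij$ is $\E[s(U)g_{ij}]$. The $g_{ij}$ are orthogonal and have equal norms. Bessel's inequality therefore yields
\[
\|D^\top x\|_2^2=\sum_{i<j}\bigl(\E[x^\top s(U)\,g_{ij}]\bigr)^2\le(\E g^2)\,x^\top\Sigma x,\qquad x\in\R^m .
\]
We may take $J=1+\E g^2$.
\end{proof}

\subsection{The resulting rates}

Let $\mathcal R^\tau_d(m)$ be the infimum of $\mathcal R(B\widehat\T)$ over all $m\times N$ matrices $B$. Let $\mathcal R^{\mathrm L}_d(m)$ be the infimum of $\mathcal R(\widehat S)$ over all $\R^m$-valued statistics satisfying (L).

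\begin{theorem}\label{thm:rates}
Fix the family and $\beta>0$. There are constants $0<c<c'<\infty$ such that the following statements hold.
\begin{enumerate}
\item In all five families, $\mathcal R^\tau_d(m)$ is finite if and only if $m\ge2d-3$. For $d\ge14$ and $m\ge3d$,
\[
c\,d^{\,2+cd/m}\le\mathcal R_d^\tau(m)\le c'\,d^{\,2+c'd/m}.
\]
\item In the Clayton, Frank and AMH families, for $d\ge14$ and $m\ge1$,
\[
c\,d^2\bigl(d^{\,cd/m}-1\bigr)\le\mathcal R^{\mathrm L}_d(m)\le\mathcal R^\tau_d(m).
\]
\item As $d\to\infty$, $\mathcal R_d^\tau(m_d)=O(d^2)$ if and only if $\liminf m_d/(d\log d)>0$. In the three families of \textup{(ii)}, the same equivalence holds for $\mathcal R_d^{\mathrm L}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both infima are non-increasing in $m$, since added coordinates can be ignored. The finiteness statement follows from Proposition~\ref{prop:inconsistent} and Theorem~\ref{thm:upper}. If $3d\le m\le N$, then $p\ge m/3$ in Theorem~\ref{thm:upper}, which gives the upper bound in (i). For $m>N$, use the bound at $m=N$, which is $O(d^2)$.

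For $d\ge14$, $\log l!$ is at least an absolute constant times $d\log d$. Theorem~\ref{thm:lower} and Proposition~\ref{prop:kendall} therefore give, for every $m\ge1$,
\[
\mathcal R^\tau_d(m)\ge c\,d^2\max\{d^{\,cd/m}-1,\,1\}\ge\tfrac c2\,d^{\,2+cd/m}.
\]
Theorem~\ref{thm:lower} and Proposition~\ref{prop:linear} give the first inequality in (ii). The second holds because $B\widehat\T_n$ satisfies (L). Part (iii) follows from these bounds.
\end{proof}

\section{Discussion}

The number of coordinates of the reduced HAC model is governed by the way its cones meet. At a binary hierarchy, $d-1$ local coordinates suffice. Every contraction raises this number by one, up to $2d-3$ at an exchangeable copula, and no further coordinates are needed globally. The coordinate theorem of \cite{Marconi} can thus be improved from $\binom d2$ continuous summaries to $2d-3$, and no further. The lower bound passes to every class of copulas that contains one of the five homogeneous models.

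The statistical results separate identification from precision. By Remark~\ref{rem:projection} and Theorem~\ref{thm:rates}, the order $d^2/n$ of the projection estimator is the minimax order for procedures based on the recorded Kendall vector. This order survives compression to $d\log d$ linear functions. With only a constant number of linear functions per variable, the risk grows by at least a positive power of $d$.

Three questions remain open here. The constants in the exponents of Theorem~\ref{thm:rates}(i) do not match. When $m/d\to2$, the upper bound of Theorem~\ref{thm:upper} is superpolynomial while our lower bound is polynomial. Finally, \eqref{eq:envelope} is proved only for three families, so for Gumbel and Joe copulas the $d\log d$ lower bound is established only for linear functions of the Kendall vector.

\appendix
\section{Likelihood ratio calculations}\label{app:likelihood}

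We prove \eqref{eq:envelope}. The letter $M$ denotes constants depending only on the family.

For Clayton, $\psi(t)=(1+t)^{-1/\theta_0}$, and $V$ is gamma with shape $1/\theta_0$ and unit scale. Put $a:=U_1^{-\theta_0}=1+E_1/V$, $b:=U_2^{-\theta_0}=1+E_2/V$ and
\[
\alpha:=\theta/\theta_0\ge1,\qquad \ell=\ell_\alpha:=(a^\alpha+b^\alpha-1)^{1/\alpha}.
\]
By \eqref{eq:pair}, the conditional survival function of $(a,b)$ under $\theta$ is $\exp\{-V(\ell-1)\}$. Differentiating in $a$ and $b$ gives
\[
L_\theta=e^{V(\ell_1-\ell)}\Bigl(\frac{ab}{\ell^2}\Bigr)^{\alpha-1}\Bigl(1+\frac{\alpha-1}{V\ell}\Bigr).
\]
We have $\ell_1/2\le\max(a,b)\le\ell\le\ell_1$, the last inequality by convexity of $x\mapsto x^\alpha$. Moreover,
\[
\alpha\,\partial_\alpha\log\ell=(a/\ell)^\alpha\log(a/\ell)+(b/\ell)^\alpha\log(b/\ell)+\ell^{-\alpha}\log\ell\in[-2/e,\,1/e].
\]
Hence $|\partial_\alpha\ell|\le\ell$ and $0\le\ell_1-\ell\le(\alpha-1)\ell_1$. Also $\ell_1^{-2}\le ab/\ell^2\le1$. Set $X:=V\ell_1=V+E_1+E_2$. For $1\le\alpha\le1+\epsilon\le2$, the product rule yields
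\[
|\partial_\alpha L_\theta|\le Me^{\epsilon X}(1+X^{-1})(1+X+\log\ell_1).
\]
The variable $X$ is gamma with shape $2+1/\theta_0$. Choose $2<r<2+1/\theta_0$ and $\epsilon<1/r$. Then $e^{\epsilon X}(1+X^{-1})\in L^r$, while $X$ and $\log\ell_1=\log X-\log V$ have moments of all orders. H\"older's inequality gives \eqref{eq:envelope}.

For Frank and AMH, $\psi_\theta(t)=P_\theta(e^{-t})$ with, respectively,
\[
P_\theta(z)=-\frac1\theta\log\bigl(1-(1-e^{-\theta})z\bigr),\qquad P_\theta(z)=\frac{(1-\theta)z}{1-\theta z}.
\]
In both cases $P_\theta$ is an increasing diffeomorphism of $[0,1]$, smooth in $(\theta,z)$ up to the boundary. Put $F_\theta:=P_\theta^{-1}\circ P_{\theta_0}$. In the coordinates $z=P_{\theta_0}^{-1}(u)$ and $z'=P_{\theta_0}^{-1}(u')$, the distribution function \eqref{eq:pair} is the $v$th power of $F_\theta^{-1}(F_\theta(z)F_\theta(z'))$. This smooth function vanishes when $zz'=0$, and it equals $zz'$ at $\theta=\theta_0$. For $\theta$ near $\theta_0$ it can therefore be written as $zz'e^{\lambda}$, where $\lambda=\lambda_\theta(z,z')$ is smooth in $\theta$ and on the closed square, and $\lambda_{\theta_0}=0$. Differentiation gives
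\[
L_\theta=e^{v\lambda}\bigl\{(1+z\,\partial_z\lambda)(1+z'\partial_{z'}\lambda)+v^{-1}zz'\,\partial_z\partial_{z'}\lambda\bigr\}.
\]
In these two families $V\ge1$, so $|\partial_\theta L_\theta|\le MVe^{M\varepsilon V}$ for $\theta_0\le\theta\le\theta_0+\varepsilon$. The logarithmic and geometric distributions have a finite exponential moment. Thus \eqref{eq:envelope} holds for small $\varepsilon$.

\begin{thebibliography}{99}\small

\bibitem{ArdilaKlivans} F. Ardila, C. J. Klivans, The Bergman complex of a matroid and phylogenetic trees, J. Combin. Theory Ser. B 96 (2006) 38--49.

\bibitem{BernsteinKrone} D. I. Bernstein, R. Krone, The tropical Cayley--Menger variety, SIAM J. Discrete Math. 33 (2019); arXiv:1812.09370.

\bibitem{BlumensathDavies} T. Blumensath, M. E. Davies, Sampling theorems for signals from the union of finite-dimensional linear subspaces, IEEE Trans. Inform. Theory 55 (2009) 1872--1882.

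\bibitem{ChenDongarra} Z. Chen, J. J. Dongarra, Condition numbers of Gaussian random matrices, SIAM J. Matrix Anal. Appl. 27 (2005) 603--620.

\bibitem{Gorecki} J. G\'orecki, M. Hofert, M. Hole\v{n}a, On structure, family and parameter estimation of hierarchical Archimedean copulas, J. Stat. Comput. Simul. 87 (2017) 3261--3324.

\bibitem{GormanLladser} E. D. Gorman, M. E. Lladser, Sparsification of large ultrametric matrices: insights into the microbial Tree of Life, arXiv:2208.09927.

\bibitem{HalikiasTownsend} D. Halikias, A. Townsend, Structured matrix recovery from matrix-vector products, arXiv:2212.09841.

\bibitem{HMT} N. Halko, P.-G. Martinsson, J. A. Tropp, Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions, SIAM Rev. 53 (2011) 217--288.

\bibitem{Hoeffding48} W. Hoeffding, A class of statistics with asymptotically normal distribution, Ann. Math. Statist. 19 (1948) 293--325.

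\bibitem{Hoeffding51} W. Hoeffding, A combinatorial central limit theorem, Ann. Math. Statist. 22 (1951) 558--566.

\bibitem{HofertMaechler} M. Hofert, M. M\"achler, Nested Archimedean copulas meet R: the nacopula package, J. Stat. Softw. 39 (2011) 1--20.

\bibitem{Lovasz} L. Lov\'asz, Flats in matroids and geometric graphs, in: Combinatorial Surveys, Academic Press, 1977, 45--86.

\bibitem{LovaszYemini} L. Lov\'asz, Y. Yemini, On generic rigidity in the plane, SIAM J. Algebraic Discrete Methods 3 (1982) 91--98.

\bibitem{LuDo} Y. M. Lu, M. N. Do, A theory for sampling signals from a union of subspaces, IEEE Trans. Signal Process. 56 (2008) 2334--2345.

\bibitem{Marconi} L. Marconi, A polyhedral framework for hierarchical Archimedean copulas: estimation, hierarchy recovery and singular asymptotics, arXiv preprint, October 2026.

\bibitem{Matousek} J. Matou\v{s}ek, Using the Borsuk--Ulam Theorem, Springer, 2003.

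\bibitem{McNeil} A. J. McNeil, Sampling nested Archimedean copulas, J. Stat. Comput. Simul. 78 (2008) 567--581.

\bibitem{Okhrin} O. Okhrin, Y. Okhrin, W. Schmid, Properties of hierarchical Archimedean copulas, Stat. Risk Model. 30 (2013) 21--54.

\bibitem{Perreault} S. Perreault, Y. Tang, R. Pan, N. Reid, Inference for overparametrized hierarchical Archimedean copulas, J. Multivariate Anal. 210 (2025) 105483.

\bibitem{PriceWoodruff} E. Price, D. P. Woodruff, $(1+\epsilon)$-approximate sparse recovery, in: Proc. 52nd IEEE Symposium on Foundations of Computer Science, 2011.

\bibitem{RazWigderson} O. E. Raz, A. Wigderson, Subspace arrangements, graph rigidity and derandomization through submodular optimization, in: Building Bridges II, Springer, 2019; arXiv:1901.09423.

\bibitem{Skopenkov} M. Skopenkov, Embedding products of graphs into Euclidean spaces, Fund. Math. 179 (2003) 191--198.

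\bibitem{TancerVorwerk} M. Tancer, K. Vorwerk, Non-embeddability of geometric lattices and buildings, Discrete Comput. Geom. 51 (2014) 779--801.

\bibitem{vdV} A. W. van der Vaart, Asymptotic Statistics, Cambridge University Press, 1998.

\end{thebibliography}

\end{document}
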